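# CaVa: Frequent Sequence Mining in Truly Subquadratic Time

Claude

*Autonomous unpublished manuscript*

"…to divide each of the difficulties under examination into as many parts as possible…" – René Descartes, *Discourse on the Method*, 1637.

***Abstract*—Known algorithms for mining the $M$ frequent sequences of a dataset $\mathcal D$ of $N$ transactions take time about $NM$ in the worst case. We show that this cost is avoidable on every fixed alphabet. Our algorithm CaVa is deterministic and exact, and runs in time $\tilde O(\|\mathcal D\|+N^{1-\gamma}M+NM^{1-\gamma})$ for a constant $\gamma>0$, whatever the threshold and the transaction lengths. When the dataset is polynomially much larger than the output, a variant spends only $M^{2/3+\eta}$ time per input symbol, for any $\eta>0$. This drops to $M^\eta$ when the frequent sequences have length $O(\log M)$. A progressive version reaches a given accuracy without comparing each candidate with each sampled transaction. The analysis rests on the capacity of a sequence, i.e., its number of distinct subsequences.**

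**We also show that comparable bounds for unbounded alphabets would refute the hyperclique hypothesis.**

## I. Introduction

Frequent sequence mining [2] asks for all the sequences contained in at least a fraction $\theta$ of the transactions of a dataset. It is slow because two large quantities are multiplied: the number $N$ of transactions and the number $M$ of frequent sequences.

ProSecCo, by Servan-Schreiber, Riondato, and Zgraggen [1], makes the wait useful. It reads the data in random order and reports an approximation after each block. The product remains, however. Every candidate is counted in every transaction read, so accuracy $\varepsilon$ costs about $M/\varepsilon^2$ operations, and the exact answer costs about $NM$. Sharper sample-complexity bounds cannot remove this product. We ask whether it is needed at all.

The answer depends on a quantity that ProSecCo uses for another purpose. There, the *capacity* of the transactions bounds the VC-dimension, and high capacity makes estimation harder. We look at the capacity of the *patterns*, and find that high capacity makes computation easier.

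*Contributions:* Let $\sigma$ be the size of the alphabet and $\|\mathcal D\|$ the size of the dataset.

- CaVa (CApacity-based eVAluation) finds all frequent sequences and their exact frequencies in time $\tilde O(\sigma(\|\mathcal D\|+N^{1-\gamma}M+NM^{1-\gamma}))$, where $\gamma=\Omega(1/\log^5\sigma)$ (Theorem 1). To our knowledge, this is the first worst-case polynomial improvement over $NM$, even for two letters.
- For every fixed alphabet and $\eta>0$, mining takes time $\tilde O(\|\mathcal D\|M^{2/3+\eta}+M^{O(1)})$. The exponent $2/3$ does not depend on the alphabet. If the frequent sequences have length $O(\log M)$, the time is $\tilde O(\|\mathcal D\|+NM^{\eta}+M^{O(1)})$, without fast matrix multiplication (Theorem 2).
- The two general bounds extend to progressive mining, with ProSecCo's notion of approximation (Theorem 3).
- Reductions from clique detection in hypergraphs indicate that the restriction on the alphabet cannot be dropped (Theorem 4).

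The results are asymptotic. The constant $\gamma$ is very small and the additive polynomials have large degree, so we make no claim about practical performance.

## II. Related work

The standard exact algorithms include GSP [3], SPADE [4], SPAM [5], and PrefixSpan [6]. In the worst case, each spends an operation, or a bit of a word operation, on every pair formed by a frequent sequence and a transaction containing it. There are at least $\theta NM$ such pairs. Trie representations [7] help when transactions share prefixes. Sampling [1], [8] reduces the number of transactions needed for an approximation, and leaves the cost per transaction unchanged.

Complexity results in this area mostly concern maximal patterns, where the question is whether any output-polynomial algorithm exists [9], [10]. For the collection of all frequent sequences one does, and we study its exponent. The closest algorithmic precedent is the subquadratic algorithm for finding a containment among $n$ sets over $O(\log n)$ items [11]. Our transactions are ordered and may be arbitrarily long.

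We borrow several ideas. Applying matrix multiplication only to objects of high degree goes back to Alon, Yuster, and Zwick [12], and tabulating small subproblems to the Four Russians method [13]. The binomial bound in Lemma 6 is a version of a bound of Masopust and Thomazo on piecewise testable languages [14]. The recurrence for counting distinct subsequences is classical (see [15]).

## III. Preliminaries

### A. Sequence mining

A *transaction* $\tau=\langle\tau_1,\dots,\tau_{|\tau|}\rangle$ is a list of nonempty itemsets, of size $\|\tau\|=1+\sum_t|\tau_t|$. A dataset $\mathcal D$ is a bag of $N$ transactions, and $\|\mathcal D\|$ is the sum of their sizes.

The *alphabet* $\Sigma$ consists of the $\sigma\ge2$ itemsets allowed in patterns, which we call *letters*. For text, DNA, or click streams, the letters are the single items. For general sequences of itemsets, take all nonempty itemsets. In both cases a fixed set of items gives a fixed alphabet.

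A letter $a$ *occurs* at position $t$ of $\tau$ if $a\subseteq\tau_t$. A *sequence* $s$ is a possibly empty string over $\Sigma$. We write $s\sqsubseteq\tau$ if its letters occur at increasing positions of $\tau$. The *support* of $s$ is the number of such transactions, and its *frequency* $\mathsf f_{\mathcal D}(s)$ is the support divided by $N$. For $\theta\in(0,1]$, the task is to list

$$\mathsf{FS}(\mathcal D,\theta)=\{s:\mathsf f_{\mathcal D}(s)\ge\theta\}$$

together with the frequencies.

Write $s'\preceq s$ if $s'$ is obtained by deleting letters of $s$. The *capacity* of $s$ is $\mathsf c(s)=|\{s':s'\preceq s\}|$. For single-item letters this is the capacity of [1] plus one, as we count the empty sequence.

A nonempty family $\mathcal F$ is *hereditary* if $s'\preceq s\in\mathcal F$ implies $s'\in\mathcal F$. The family $\mathsf{FS}(\mathcal D,\theta)$ is hereditary. In any hereditary family,

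$$\mathsf c(s)\le|\mathcal F|\quad\text{for all }s\in\mathcal F.\tag{1}$$

A *run* of $s$ is a maximal factor $a^\ell$ of equal letters. Sequences are stored and output as lists of runs.

Let $p_\tau(x)$ be the position where the leftmost embedding of $x$ in $\tau$ ends. It is $0$ if $x$ is empty and $|\tau|+1$ if there is no embedding. Let $q_\tau(y)$ be the position where the rightmost embedding of $y$ starts. It is $|\tau|+1$ if $y$ is empty and $0$ if there is no embedding. Then

$$xy\sqsubseteq\tau\iff p_\tau(x)<q_\tau(y).\tag{2}$$

For each transaction and letter, we tabulate the list of occurrences and the number of occurrences in each prefix. This *index* takes time $\tilde O(\sigma\|\mathcal D\|)$ to build, and gives $p_\tau$ and $q_\tau$ in constant time per run.

We work on a word RAM. Logarithms are in base 2, and $\tilde O$ hides factors polylogarithmic in $\sigma$ and in the input and output sizes.

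### B. Matrix products and sampling

We use three known results.

*Fact 1 (Matoušek [16], with [17]):* Given two sets of $d$ vectors in $\mathbb Z^d$, the numbers $|\{i:p_i<q_i\}|$, for all $p$ in the first set and $q$ in the second, can be computed in time $O(d^{2.7})$.

*Fact 2 (Lotti and Romani [18]):* For every $\eta>0$ there is an integer $\kappa$ such that the integer product of a $d\times d^\kappa$ and a $d^\kappa\times d$ zero-one matrix can be computed in time $O(d^{\kappa+1+\eta})$.

*Fact 3 (Hoeffding [19]):* If $\mathcal W$ consists of $m$ transactions drawn uniformly without replacement, then $\Pr(|\mathsf f_{\mathcal W}(s)-\mathsf f_{\mathcal D}(s)|>\phi)\le2e^{-2m\phi^2}$ for each $s$.

## IV. Algorithm

### A. Intuition and motivation

Suppose we need the supports of all the sequences $uxyv$, where $u$ and $v$ are fixed and $(x,y)$ ranges over a large product $X\times Y$. By (2) and Fact 1, we can get them faster than by matching each separately. An arbitrary family need not contain anything close to such a product.

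A hereditary family does. Choose a factor of a member, and count the strings that can replace it without leaving the family. Halve the factor. If both halves have nearly the square root of that many replacements, we have found a dense part of a product. Otherwise, move to a half with too few replacements and repeat. The descent must stop, because a factor can always be replaced by its own subsequences. Only sequences of low capacity escape this argument, and over a fixed alphabet there are few of them.

### B. Algorithm description

We start with the properties of capacity. Let $\beta=\log(2\sigma+4)\ge3$.

*Lemma 1:*

1. If $x\preceq s$ then $\mathsf c(x)\le\mathsf c(s)$. Also $\mathsf c(xy)\le\mathsf c(x)\mathsf c(y)$.
2. If $s$ has run lengths $\ell_1,\dots,\ell_r$, then $\mathsf c(s)\ge\prod_i(1+\ell_i/2)$ and $\sum_i(1+\log\ell_i)\le2\log\mathsf c(s)$.
3. $\sum_{s\in\Sigma^*}\mathsf c(s)^{-\beta}\le51$.

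*Proof:* Part 1 is immediate. Let $e_a(s)$ be the number of distinct subsequences of $s$ ending in $a$. The subsequences of $sa$ ending in $a$ are the strings $s'a$ with $s'\preceq s$. Hence $e_a(sa)=\mathsf c(s)$ and $\mathsf c(sa)=2\mathsf c(s)-e_a(s)$. With $z_a=e_a(s)/\mathsf c(s)$, induction on $\ell$ gives

$$\mathsf c(sa^\ell)=\mathsf c(s)\bigl(1+\ell(1-z_a)\bigr).\tag{3}$$

If $s=s'a'$, then $e_{a'}(s)=\mathsf c(s')\ge\mathsf c(s)/2$, so $\sum_{a\ne a'}z_a\le1/2$. If $s$ is empty, every $z_a$ is zero. Part 2 follows from (3) and $(1+\ell/2)^2\ge2\ell$.

For part 3, let $h(z)=\sum_{\ell\ge1}(1+\ell(1-z))^{-\beta}$ and $g=\sum_{j\ge2}(2/j)^\beta$. Then $h$ is convex and increasing, $h(0)=g/(2\sigma+4)$, and $h(1/2)=g-1$. By (3), the sum of $\mathsf c^{-\beta}$ over the extensions of a nonempty $s$ by one new run equals $\mathsf c(s)^{-\beta}$ times

$$\sum_{a\ne a'}h(z_a)\le h(1/2)+(\sigma-2)h(0)=g\,\frac{3\sigma+2}{2\sigma+4}-1.$$

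For $\sigma\le5$, the fraction is at most $17/14$ and $g\le8(\zeta(3)-1)<1.617$. For $\sigma\ge6$, the fraction is below $3/2$ and $g\le16(\zeta(4)-1)<1.318$. In both cases the right side is below $0.98$. Sequences with one run contribute $\sigma h(0)<1$, so the total is at most $1+1/(1-0.98)=51$. ■

**From mining to counting.** The *parent* $\pi(s)$ of a nonempty sequence is obtained by halving the length of its last run, rounding down. A sequence has at most $\sigma+1$ children. Let $\mathcal F^+$ consist of $\mathcal F$ and the children of its members.

```
Algorithm 1: CaVa
input : dataset D, threshold θ
F ← {empty sequence}
repeat
    compute the supports of the candidates F⁺
    F ← the candidates with frequency at least θ
until F does not change
return F and its frequencies
```

*Lemma 2:* Let $M=|\mathsf{FS}(\mathcal D,\theta)|$. Algorithm 1 returns $\mathsf{FS}(\mathcal D,\theta)$ within $1+2\log M$ rounds. Each candidate family is hereditary and has at most $(\sigma+2)M$ members.

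*Proof:* A sequence reaches the empty one after $\sum_i(1+\lfloor\log\ell_i\rfloor)$ applications of $\pi$. For a frequent sequence this is at most $2\log M$, by (1) and Lemma 1. Parents of frequent sequences are frequent, which proves the first claim. The size bound is clear.

Suppose that $\mathcal F$ is hereditary and $\pi(s)\in\mathcal F$, where $s=ua^\ell$ has last run $a^\ell$. Any $s'\preceq s$ has the form $u'a^j$ with $u'\preceq u$ and $j\le\ell$. If $j=0$, then $s'\preceq\pi(s)$. Otherwise write $u'=u''a^i$, where $u''$ does not end in $a$. Then

$$\pi(s')=u''a^{\lfloor(i+j)/2\rfloor}\preceq u'a^{\lfloor\ell/2\rfloor}\preceq\pi(s).$$

In both cases $s'\in\mathcal F^+$. Thus $\mathcal F^+$ is hereditary, and so is the set of its frequent members. ■

**Counting in a block.** Let $\mathcal F$ be a hereditary family of $M$ sequences, and consider a block of $b\le M$ transactions. Every member of $\mathcal F$ has fewer than $R=1+2\log M$ runs. Set

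$$J=4\lceil\log(5\beta)\rceil,\qquad K=\bigl\lfloor b^{1/(10\beta2^J)}\bigr\rfloor,\qquad H_j=K^{4\cdot2^j}\quad(0\le j\le J).$$

*Definition 1:* A *window* is a triple $(u,w,v)$ such that $uwv\in\mathcal F$ and $w$ is a nonempty factor made of whole runs of $uwv$. Let $n_j(u,v)$ be the number of windows $(u,w,v)$ with $\mathsf c(w)\le H_j$.

Each member of $\mathcal F$ has at most $R^2$ windows, so for each $j$,

$$\sum_{u,v}n_j(u,v)\le R^2M.\tag{4}$$

*Definition 2:* Let $1\le j\le J$ and $n=n_j(u,v)\ge K$. A pair $(x,y)$ is a *dense split* for $(u,v,j)$ if $(u,x,yv)$ and $(ux,y,v)$ are windows, $\mathsf c(x),\mathsf c(y)\le H_{j-1}$, and

$$n_{j-1}(u,yv)\ge n^{0.42},\qquad n_{j-1}(ux,v)\ge n^{0.42}.$$

```
Algorithm 2: countBlock
input : hereditary family F, block of b ≤ |F| transactions
If K = 1, go to step 3.
1. For each (u,a,v) such that some u a^ℓ v in F has a^ℓ as a run, ℓ ≥ K:
     for each transaction, find the largest j such that it contains u a^j v;
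     read the supports of all the u a^j v in F from a histogram.
2. For each (u,v,j) that has a dense split:
     X, Y ← the sets of first and second components of its dense splits;
     apply Fact 1 to the vectors (p_τ(ux))_τ, x in X, and (q_τ(yv))_τ, y in Y,
     to get the supports of all the uxyv.
3. Match every remaining member of F with every transaction.
```

### C. Correctness analysis

**Theorem 1:** *Let $\gamma=0.014/(10\beta)^5$ and $M=|\mathsf{FS}(\mathcal D,\theta)|$. CaVa computes $\mathsf{FS}(\mathcal D,\theta)$ and the exact frequencies deterministically in time*

$$\tilde O\bigl(\sigma(\|\mathcal D\|+N^{1-\gamma}M+NM^{1-\gamma})\bigr).$$

*For a fixed alphabet this is $O((\|\mathcal D\|+M)^{2-\gamma/2})$.*

We first show that the matrices in step 2 are small, and then that little is left for step 3. Assume $K\ge2$. By Lemma 1, the number of sequences of capacity at most $H_J$ is at most

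$$51H_J^\beta\le Q:=K^{5\beta2^J}\le\sqrt b.\tag{5}$$

*Lemma 3:* In step 2, $|X|,|Y|\le Rn^{0.58}$, where $n=n_j(u,v)$.

*Proof:* For each $x\in X$ there are at least $n^{0.42}$ windows $(ux,y',v)$ with $\mathsf c(y')\le H_{j-1}$. The cut between $u$ and $x$ is a run boundary, so $(u,xy',v)$ is a window too. As $\mathsf c(xy')\le H_{j-1}^2=H_j$, it is counted in $n$. Each such window arises from at most $R$ pairs $(x,y')$, because the cut between $x$ and $y'$ is a run boundary. Hence $|X|n^{0.42}\le Rn$. The proof for $Y$ is symmetric. ■

*Lemma 4:* Let $s\in\mathcal F$ have $\mathsf c(s)>H_J$ and only runs shorter than $K$. Then $s=uxyv$ for a dense split $(x,y)$ of some $(u,v,j)$.

*Proof:* Each run has capacity at most $K$. Cut $s$ from the left into *pieces* made of whole runs, ending a piece as soon as its capacity reaches $K^3$. By Lemma 1, each piece has capacity at most $K^4$, as does any unfinished remainder. Since $\mathsf c(s)>K^{4\cdot2^J}$, there are at least $2^J$ complete pieces.

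Build a complete binary tree over the first $2^J$ pieces. A node of height $j$ defines a window $(u,w,v)$ of $s$ with $K^3\le\mathsf c(w)\le H_j$. Label the node with $n_j(u,v)$.

Every label is at least $K$. Indeed, $w$ has at least three runs, and the part between its first and last runs has capacity at least $K$. Replace that part by any of its subsequences. By heredity, this gives $K$ or more distinct windows $(u,w',v)$, all with $\mathsf c(w')\le\mathsf c(w)$.

Suppose that no internal node gives a dense split through its two children. Then each internal node with label $n$ has a child with label below $n^{0.42}$. By (5), the label of the root is at most $Q$. So some leaf has label below

$$Q^{0.42^J}=K^{5\beta\cdot0.84^J}\le K,$$

where we used $0.84^4<1/2$ and the choice of $J$. This is a contradiction. ■

*Proof of Theorem 1:* We first bound the cost of Algorithm 2, given the index. The windows, their capacities, the numbers $n_j(u,v)$, and the dense splits are found in time $\tilde O(M)$, by enumeration, (3), and sorting.

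*Step 1.* A triple $(u,a,v)$ accounts for at least $K$ members $ua^jv$ of $\mathcal F$, each with a marked run $a^j$. A member with a marked run determines the triple. There are thus at most $RM/K$ triples. If each histogram is capped at the largest $j$ with $ua^jv\in\mathcal F$, the histograms have total size $O(RM)$. For $j\ge1$, a transaction contains $ua^jv$ exactly when $a$ occurs at least $j$ times after $p_\tau(u)$ and before $q_\tau(v)$. The step costs $\tilde O(M+bM/K)$.

*Step 2.* The supports are correct by (2). Let $d=\lceil Rn^{0.58}\rceil$, and cut the $b$ coordinates into groups of $d$, padding if needed. By Lemma 3 and Fact 1, a triple $(u,v,j)$ costs $\tilde O(bd^{1.7}+d^{2.7})$. Since $K\le n\le Q\le b$, this is

$$\tilde O(bn^{0.986})\le\tilde O(bnK^{-0.014}).$$

By (4), the step costs $\tilde O(bMK^{-0.014})$.

*Step 3.* By Lemma 4 and (5), at most $\sqrt b$ sequences remain. They cost $\tilde O(b^{3/2})\le\tilde O(M\sqrt b)$.

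We have $2^J\le(10\beta)^4$, so $K^{0.014}\ge b^\gamma/2$, and the block costs $\tilde O(b^{1-\gamma}M)$. If $K=1$, then $b^\gamma<2$ and direct matching meets the same bound.

Splitting the dataset into blocks of $\min(N,M)$ transactions gives time $\tilde O(N^{1-\gamma}M+NM^{1-\gamma})$ for any hereditary family of size $M$. Lemma 2 completes the proof. ■

### D. Handling large datasets

When the dataset is much larger than the output, we can afford an additive term polynomial in $M$. The saving then becomes much greater.

**Theorem 2:** *Fix $\sigma$ and $\eta\in(0,1)$, and let $M=|\mathsf{FS}(\mathcal D,\theta)|$. There is a constant $C$ such that $\mathsf{FS}(\mathcal D,\theta)$ and the exact frequencies can be computed deterministically in each of the following times:*

1. *$\tilde O(\|\mathcal D\|M^{2/3+\eta}+M^C)$;*
2. *$\tilde O(\|\mathcal D\|+N2^{\eta k}+C^k)$, where $k$ is the length of a longest frequent sequence.*

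If $k=O(\log M)$, rescaling $\eta$ turns the second bound into $\tilde O(\|\mathcal D\|+NM^\eta+M^{O(1)})$. By Lemma 1, this holds whenever some longest frequent sequence has bounded average run length.

We use one method for sequences of high capacity and another for sequences of low capacity. The lemmas assume that the index has been built.

*Lemma 5:* Let $\mathcal F$ be hereditary, of size $M$, over any alphabet, and let $T\ge1$. The supports of its members of capacity above $T$ can be computed in time $\tilde O(\|\mathcal D\|M^{1+\eta}/\sqrt T+M^C)$, where $C$ depends only on $\eta$.

*Proof:* Write each such member as $s=ua^\ell v$, where $a^\ell$ is the last run for which $\mathsf c(a^\ell v)>\sqrt T$. Then $\mathsf c(v)\le\sqrt T<2\ell\,\mathsf c(v)$. Let $g$ be the largest power of two not exceeding $\min(\ell,\sqrt T/\mathsf c(v))$, so that

$$\sqrt T/4\le g\,\mathsf c(v)\le\sqrt T.$$

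Write $\ell=ig+j$ with $i\ge1$ and $0\le j<g$. Split $s$ into $x=ua^{ig}$ and $y=a^jv$. Let $X,Y\subseteq\mathcal F$ collect the resulting prefixes and suffixes. To bound their sizes, fix one originating $s$ for each element.

Charge $x$ to the sequences $ua^{ig-j'}v'$, where $0\le j'<g$ and $v'\preceq v$ keeps the first letter of $v$, if there is one. They lie in $\mathcal F$, and there are at least $g\,\mathsf c(v)/2\ge\sqrt T/8$ of them. A charged sequence, the position of the run, and $g$ determine $x$: round the run length up to a multiple of $g$. So each member of $\mathcal F$ is charged at most $R^2$ times, and $|X|\le8R^2M/\sqrt T$.

Charge $y$ to the sequences $u'a^{i'g+j}v\in\mathcal F$, where $1\le i'\le i$ and $u'\preceq u$ keeps the last letter of $u$, if there is one. As $\ell+1\le2ig$, their number is at least

$$\frac{i\,\mathsf c(u)}2\ge\frac{\mathsf c(u)(\ell+1)\mathsf c(v)}{4g\,\mathsf c(v)}\ge\frac{\mathsf c(s)}{4\sqrt T}\ge\frac{\sqrt T}4.$$

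The same data determine $y$, by reducing the run length modulo $g$. So $|Y|\le4R^2M/\sqrt T$.

By (2), the support of $xy$ is

$$\sum_{\tau\in\mathcal D}\sum_{t=0}^{|\tau|}[p_\tau(x)=t]\,[t<q_\tau(y)].$$

This is a matrix product with inner dimension at most $\|\mathcal D\|$ and outer dimensions at most $d=\max(|X|,|Y|)\le M$. Cut the inner dimension into groups of $d^\kappa$. Fact 2 gives time $\tilde O(\|\mathcal D\|d^{1+\eta}+d^{\kappa+2})$. ■

For low capacity, we use the fact that exponentially many strings end at only polynomially many positions.

*Lemma 6:* Start at any position of a transaction. The leftmost embeddings, after that position, of the strings of length at most $\lambda$ end at no more than $\binom{\lambda+\sigma}{\sigma}\le(\lambda+1)^\sigma$ positions, counting the starting one.

*Proof:* Let $W(\lambda,\sigma)$ be the largest possible number of positions, so $W(0,\sigma)=W(\lambda,0)=1$. If some letter does not occur after the start, there are at most $W(\lambda,\sigma-1)$ positions. Otherwise let $t$ be the latest of the first occurrences of the letters.

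The strings ending before $t$ all avoid a letter that first occurs at $t$, so they give at most $W(\lambda,\sigma-1)$ positions. From a string ending at or after $t$, remove the longest prefix ending at or before $t$. This prefix is nonempty, and the remainder, embedded after $t$, ends where the whole string did. These strings give at most $W(\lambda-1,\sigma)$ positions. Pascal's rule completes the induction. ■

A *template* is a list of *slots*. Each slot is either a fixed string $a^\ell$ or a wildcard $\Sigma^\ell$. The template represents all sequences obtained by filling the wildcards.

*Lemma 7:* Fix $\sigma$ and $\lambda$. For a template with $B\ge1$ slots and wildcards of length at most $\lambda$, the supports of all its sequences can be computed in time $O(NB^2(\lambda+1)^{\sigma B})+2^{O(B)}$.

*Proof:* For a sequence of the template contained in $\tau$, let $t_i$ be the position where slot $i$ ends in the leftmost embedding, with $t_0=0$. By Lemma 6, there are at most $(\lambda+1)^\sigma$ choices for $t_i$ given $t_{i-1}$.

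The sequences with a given tuple $(t_1,\dots,t_B)$ form a *box* $S_1\times\dots\times S_B$, where $S_i$ is the set of fillings of slot $i$ that lead from $t_{i-1}$ to $t_i$. The sequences of the template contained in $\tau$ therefore form a disjoint union of at most $(\lambda+1)^{\sigma B}$ boxes. A depth-first search lists them, trying the constantly many fillings of the next slot at each node.

There are at most $2^{\sigma^\lambda B}$ possible boxes, regardless of the transaction. Keep a counter for each, and let every transaction increment the counters of its boxes. At the end, add each counter to the supports of the at most $\sigma^{\lambda B}$ sequences in its box. ■

*Lemma 8:* Fix $\sigma$ and $\eta\in(0,1)$. The supports of all the sequences of capacity at most $T$ can be computed in time $O(NT^{1+\eta})+T^{O(1)}$.

*Proof:* Assume $T\ge2$, and let $\alpha=\eta/(9\sigma+20)$. Choose $i_0\ge1$ so that $2^i\ge\max\{\sigma,\zeta(1+\alpha),2i/\alpha\}$ for all $i\ge i_0$. Choose $i_1$ so that $\alpha\sum_{i=i_0}^{i_1}1/i>2$. Both are constants.

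Let $s$ be nonempty with $\mathsf c(s)\le T$, and let $g_i$ be its number of runs longer than $2^i$. By Lemma 1, $s$ has at most $2\log T$ runs, and $\sum_{i\ge1}g_i\le2\log T$. Hence $g_i\le(\alpha\log T)/i$ for some $i\in[i_0,i_1]$. Put $\Lambda=2^i$.

Make each run longer than $\Lambda$ a fixed slot. Cut each of the at most $g_i+1$ remaining stretches into as few groups of at most $\Lambda$ runs as possible. Replace each group by a wildcard of the same length, which is at most $\Lambda^2$. The resulting template contains $s$, and its number of slots is at most

$$2g_i+1+\frac{2\log T}{\Lambda}\le B:=1+\frac{3\alpha\log T}{i}.$$

Note that $\Lambda^B=\Lambda T^{3\alpha}$. By Lemma 1, the product of the lengths of the fixed slots is at most $2^BT$.

We now count all templates with these properties, for a given $i$. The number of slots, the letters of the fixed slots, and the lengths of the wildcards can be chosen in at most $(\Lambda^2+\sigma+1)^B\le\Lambda^{3B}$ ways. The number of $m$-tuples of positive integers with product at most $Z$ is at most

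$$\sum_{\ell_1,\dots,\ell_m\ge1}\Bigl(\frac Z{\ell_1\cdots\ell_m}\Bigr)^{1+\alpha}=Z^{1+\alpha}\zeta(1+\alpha)^m.$$

So the fixed lengths can be chosen in at most $T^{1+\alpha}\Lambda^{3B}$ ways.

Apply Lemma 7 to all these templates, for every $i\in[i_0,i_1]$. As $(\Lambda^2+1)^{\sigma B}\le\Lambda^{3\sigma B}$, the time per transaction for each $i$ is

$$O\bigl(B^2T^{1+\alpha}\Lambda^{(3\sigma+6)B}\bigr)=O\bigl(T^{1+(9\sigma+19)\alpha}\log^2T\bigr)=O(T^{1+\eta}).$$

The remaining work is $T^{O(1)}$, because $B=O(\log T)$. ■

*Proof of Theorem 2:* For part 1, count each candidate family $\mathcal F^+$ of Algorithm 1 by Lemmas 5 and 8, with $T=|\mathcal F^+|^{2/3}$. Then $|\mathcal F^+|/\sqrt T=T$, and the bound follows from Lemma 2.

For part 2, choose $\lambda$ with $(\lambda+1)^{\sigma/\lambda}\le2^{\eta/2}$. The set $\Sigma^j$ is a template with $\lceil j/\lambda\rceil$ wildcards. Apply Lemma 7 to it for $j=1,2,\dots$, and stop at the first length with no frequent sequence, which is $k+1$. ■

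### E. Progressive mining

Following [1], an *$\varepsilon$-approximation* is a set of sequences with estimated frequencies that has three properties. It includes $\mathsf{FS}(\mathcal D,\theta)$, it includes no sequence of frequency below $\theta-\varepsilon$, and every estimate is within $\varepsilon/2$ of the true frequency.

The progressive version takes a failure probability $\delta\in(0,1)$ and an initial accuracy $\varepsilon_0\in(0,\theta)$. It reads the transactions in uniformly random order. At stage $i=0,1,\dots$ it has read the bag $\mathcal W_i$ of the first $m_i=\min(2^i,N)$ transactions. Define

$$\phi_i(z)=\sqrt{\frac{\beta\ln z+\ln(204(i+1)^2/\delta)}{2m_i}}$$

if $m_i<N$, and $\phi_i(z)=0$ otherwise.

Until it has a candidate family, the algorithm runs Algorithm 1 on $\mathcal W_i$ with threshold $\theta-\varepsilon_0/2$. Before each counting round it checks that $\phi_i(|\mathcal F^+|)\le\varepsilon_0/2$, and it abandons the stage if the check fails. The first completed run supplies the family $\mathcal F$. Later stages only update the supports of $\mathcal F$ with the new transactions.

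From the first completed run on, each stage sets $\phi=\phi_i(|\mathcal F|)$ and removes the members with $\mathsf f_{\mathcal W_i}(s)<\theta-\phi$. It then reports the remaining members, their frequencies in $\mathcal W_i$, and the accuracy $2\phi$.

**Theorem 3:** *Let $M_0=|\mathsf{FS}(\mathcal D,\theta-\varepsilon_0)|$. With probability at least $1-\delta$, every report is an approximation of the stated accuracy, and the last report is exact. On the same event, for every $\varepsilon\in(0,\varepsilon_0]$, an $\varepsilon$-approximation is reported after*

$$m=O\bigl(\varepsilon^{-2}(\beta\log(\sigma M_0)+\log(1/(\varepsilon\delta)))\bigr)$$

*transactions. The time until then satisfies the bound of Theorem 1, with $\mathcal D$ replaced by the transactions read and $M$ by $M_0$. If counting uses Lemmas 5 and 8, it satisfies the first bound of Theorem 2 instead.*

For fixed $\sigma$ and $\delta$, the work beyond reading the sample thus falls from $\tilde O(M_0\varepsilon^{-2})$ to $\tilde O(M_0\varepsilon^{-2+2\gamma}+M_0^{1-\gamma}\varepsilon^{-2})$.

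*Proof:* By Fact 3 and Lemma 1, the event

$$|\mathsf f_{\mathcal W_i}(s)-\mathsf f_{\mathcal D}(s)|\le\phi_i(\mathsf c(s))\quad\text{for all }i\text{ and }s$$

fails with probability at most $\sum_{i\ge0}102\,\delta/(204(i+1)^2)<\delta$. Assume that it holds. By (1), all the estimates in any hereditary family $\mathcal G$ are then within $\phi_i(|\mathcal G|)$ of the truth.

In the initial stages, every counted candidate therefore has error at most $\varepsilon_0/2$. Every retained candidate lies in $\mathsf{FS}(\mathcal D,\theta-\varepsilon_0)$, so every candidate family has at most $(\sigma+2)M_0$ members. As in Lemma 2, a run has $O(1+\log M_0)$ rounds. When a run completes, each frequent sequence whose parent is in $\mathcal F$ has been counted and retained. By induction on the parent relation, $\mathsf{FS}(\mathcal D,\theta)\subseteq\mathcal F$.

Pruning at $\theta-\phi$ preserves this inclusion and heredity. It leaves only sequences of true frequency at least $\theta-2\phi$. So every report is valid, and the last one has $\phi=0$.

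Finally, take the first stage with $\phi_i((\sigma+2)M_0)\le\varepsilon/2$. It is not abandoned, it reports accuracy at most $\varepsilon$, and $m_i$ satisfies the stated bound. There are $O(\log m)$ stages up to this one, which gives the time bounds. ■

### F. Discussion

*Large alphabets:* Lemma 5 does not need a fixed alphabet. Let $\Phi(\mathcal F)=\sum_{s\in\mathcal F}\mathsf c(s)^{-1/2}$. For $T=1,2,4,\dots$, apply the lemma to the hereditary family $\{s\in\mathcal F:\mathsf c(s)\le2T\}$, which has at most $\sqrt{2T}\,\Phi(\mathcal F)$ members. A child has at least the capacity of its parent, so $\Phi(\mathcal F^+)\le(\sigma+2)\Phi(\mathcal F)$. Mining over any alphabet therefore takes time

$$\tilde O\bigl(\sigma^2\|\mathcal D\|M^\eta\,\Phi(\mathsf{FS}(\mathcal D,\theta))+(\sigma M)^{C}\bigr),$$

where $C$ depends only on $\eta$. A pattern is charged $\mathsf c(s)^{-1/2}$ rather than $1$. This covers frequent itemset mining, by listing the items of each transaction in a fixed order. An itemset of size $j$ is then charged $2^{-j/2}$.

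## V. Limits of the speedup

A *clique* in a 3-uniform hypergraph is a set of vertices all of whose triples are edges. The *hyperclique hypothesis* [20] says that for no $k\ge4$ and $\varepsilon'>0$ can a $k$-clique among $n$ vertices be detected in time $O(n^{k-\varepsilon'})$. It is unproved, and other hypotheses of its kind have recently been refuted [21], so we state our result as a reduction.

**Theorem 4:** *Fix $\varepsilon>0$ and an integer $C\ge1$. Either of the following would refute the hyperclique hypothesis:*

1. *an algorithm that lists $\mathsf{FS}(\mathcal D,1/2)$ over arbitrary alphabets in time $\tilde O(\sigma^C(\|\mathcal D\|+M)^{2-\varepsilon})$, or in time $\tilde O(\sigma^C(\|\mathcal D\|M^{1-\varepsilon}+M^C))$;*
2. *an algorithm that computes the supports of any given hereditary family of $M$ sequences over three letters in time $\tilde O(\|\mathcal D\|M^{1/12-\varepsilon}+M^C)$.*

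*Proof:* Assume $\varepsilon<1/12$. By taking copies of the vertex set, we may suppose that the hypergraph has $k=r+t$ parts of size $n$, and that we seek a clique with one vertex in each. Let $x$ range over the choices from the first $r$ parts, called *left*, and $y$ over the choices from the other $t$. A set of left vertices is *compatible* with $y$ if together they form a clique.

*Part 1.* Let $r=\lceil(3C+9)/\varepsilon\rceil$ and $t\ge r$. The letters are the $O(n^3)$ triples of left vertices from distinct parts, each treated as one item. Transactions list their letters in a fixed order, without repetition, so only sequences of this form can be frequent. The dataset has three groups.

The first group has one transaction for each $y$, listing the triples compatible with $y$.

For the second, embed the left vertices in a field of size $q$, a power of two with $rn\le q<2rn$. Fix a set $U$ of $q/2$ field elements. For each polynomial $h$ of degree at most $r$, add $n^{t-r}$ copies of the transaction listing the triples that $h$ maps into $U$. This group has $A=q^{r+1}n^{t-r}$ transactions. The values of a random $h$ at any $r+1$ points are independent and uniform. So a sequence whose letters cover exactly $r$ vertices has support $A2^{-r}$ in this group, and one covering more has support at most $A2^{-r-1}$.

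Put $S=A2^{-r}+1$. The third group has $A+n^t-2S$ copies of the list of all letters. A sequence now has frequency at least $1/2$ exactly when its support in the first two groups is at least $S$.

Since $n^t\le A2^{-r-1}$, a frequent sequence covers at most $r$ vertices. Hence $M=O(n^r)$, while $\|\mathcal D\|=O(n^{t+4})$. The list of all the triples of $x$ is frequent exactly when some transaction of the first group contains it, that is, when $x$ extends to a $k$-clique. Take $t=r$ for the first time bound and $t=Cr$ for the second. In both cases the total time is $\tilde O(n^{k-1})$.

*Part 2.* Let $r=3$, $t=12C$, and $\Lambda=n^2+1$. For $I\subseteq\{1,\dots,n^2\}$, build a word $w_I$ over $\{a,b\}$, of length $O(n^2)$, with $n^2$ letters $a$. The number of letters $b$ after the $i$-th $a$ is $\Lambda-i$ if $i\in I$, and $\Lambda-i-1$ otherwise. These numbers are nonnegative and nonincreasing, so the word exists. It contains $a^ib^{\Lambda-i}$ exactly when $i\in I$.

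Number the pairs of vertices between each two left parts from $1$ to $n^2$. For each $y$, add the transaction $w_{I_1}\#w_{I_2}\#w_{I_3}$, where $I_1,I_2,I_3$ index the pairs compatible with $y$. An edge $x$ whose pairs have indices $i_1,i_2,i_3$ extends to a $k$-clique exactly when

$$a^{i_1}b^{\Lambda-i_1}\#a^{i_2}b^{\Lambda-i_2}\#a^{i_3}b^{\Lambda-i_3}$$

has positive support, because the two separators force the alignment. These sequences all belong to the hereditary family of subsequences of $a^\Lambda b^\Lambda\#a^\Lambda b^\Lambda\#a^\Lambda b^\Lambda$, which has $O(n^{12})$ members. As $\|\mathcal D\|=O(n^{t+2})$, the total time is $\tilde O(n^{k-12\varepsilon})$. ■

## VI. Conclusions

Over a fixed alphabet, neither exact nor progressive mining needs to compare every pattern with every transaction. Patterns of high capacity force a hereditary family to contain dense parts of products. Patterns of low capacity are few, and can be counted through a shared table of boxes. Under the hyperclique hypothesis, no comparable worst-case saving exists for unbounded alphabets.

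The optimal exponents remain open. For counting a hereditary family in a large dataset over three or more letters, the best exponent of $M$ is at most $2/3$ and, conditionally, at least $1/12$. It is also open whether Theorem 1 can be proved without fast matrix multiplication, and whether boxes with short wildcards can speed up practical miners.
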